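# The limits of angle-based risk bounds for deep neural nets

Claude

*Autonomous unpublished manuscript*

## Introduction

Mukherjee et al. sharpen the PAC-Bayes bound of Neyshabur et al. 2017 by placing priors in cones around the initial weights. They also observe that the angle through which training turns the weight vector hardly depends on the width. Here we ask how much it can help to know this angle.

We consider two-class ReLU nets of large width $h$ and depth $d$, with $C\log h\le d\le h$. We show that a cone of half-angle $25/\sqrt h$ around a Gaussian initialization fits arbitrary labels on any polynomially separated set of order $d^2h^2\log h$ points. *This is the order of the VC dimension of the whole architecture.* At normalized margins below a fixed inverse power of $h$, we deduce the optimal uniform risk bound on such a cone. Up to constants it is the same as when the angle is unrestricted. For $d=h^{o(1)}$ we also prove that the exponent in $h^{-1/2}$ is best possible.

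## Notation

Let $\phi$ be the ReLU and let $f_A(x)=A_d\,\phi(A_{d-1}\cdots\phi(A_1x))$. Here $A_1\in\mathbb R^{h\times n}$, $A_d\in\mathbb R^{2\times h}$, and the other layers are $h\times h$. The norm $\|A\|$ and the angle $\angle(A,B)$ refer to the vectors of all weights. Put $\beta(A)^d=\prod_\ell\|A_\ell\|_2$.

Inputs lie in the unit ball and labels are $\pm1$. The score $s_A$ is the first output of $f_A$ minus the second. The losses $L_\gamma(A)$ and $\hat L_\gamma(A)$ are the probabilities of $y\,s_A(x)\le\gamma$ under a distribution $\mathcal D$ and under a sample $S$ of size $m$.

A *He initialization* (He et al. 2015) has $n=h$ and independent $\mathcal N(0,2/h)$ weights. The symbol $o(1)$ refers to $h\to\infty$.

## Defining "separated" datasets and envelopes

A dataset with $m\ge2$ is *$a$-separated* if each input is at distance at least $h^{-a}$ from the line spanned by any other input.

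Positive numbers $g_1,\dots,g_d$ form an *envelope* of a weight vector $B$ if

1. $\|B_\ell\|_2\le g_\ell$ for all $\ell$, and
2. $\|\phi(B_\ell z)\|\le\frac45g_\ell\|z\|$ for $1<\ell<d$ and all entrywise non-negative $z$.

Every $B$ with non-zero layers has the envelope $g_\ell=\frac54\|B_\ell\|_2$. We will see that a He initialization has the envelope $g_\ell=\|B_\ell\|_2$ with high probability.

## Memorization next to any given net

**Theorem (1).** *For each $a\ge1$ there is a constant $C$ with the following property. Let $h\ge C$ and $C\log h\le d\le h$, and let $1\le q\le d$ be an integer. Let $B$ be any weight vector with envelope $g$. Let $S$ be any $a$-separated dataset, with any labels, of size*
$$m\le q\,dh^2\log h/C .$$
*Then there is an $A$ such that, for all layers $\ell$ and all $(x,y)\in S$,*
$$\|A_\ell\|_2\le g_\ell,\qquad \|A_\ell-B_\ell\|_F\le 11g_\ell,\qquad y\,s_A(x)>h^{-Cq}\prod_\ell g_\ell. \tag{1}$$
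*Moreover, the values of $f_A/\prod_\ell g_\ell$ on $S$ can be taken not to depend on $B$.*

This gives overfitting nets even when the labels carry no noise.

**Corollary.** *Fix $a,h,d,q,B,g$ as above and let $2m\le qdh^2\log h/C$. Let $\mathcal D$ be any distribution whose samples of size $2m$ are $a$-separated with probability at least $1-\delta^2$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, some $A$ satisfies (1) and has $L_0(A)\ge1/2$.*

## The optimal risk bound on a cone

Consider the nets that have turned by at most $\theta$ without increasing any spectral norm,
$$\mathcal K_\theta=\{A\ne0:\ \angle(A,B)\le\theta,\ \ \|A_\ell\|_2\le\|B_\ell\|_2\ \ \forall\ell\}.$$
The best distribution-free bound that holds uniformly on this set, in expectation, is
$$\mathrm{Gap}(\theta,\gamma,m)=\sup_{\mathcal D}\ \mathbb E_S\sup_{A\in\mathcal K_\theta}\big[L_0(A)-\hat L_\gamma(A)\big].$$

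**Theorem (2).** *There is an absolute constant $C$ such that, for $2C\log h\le d\le h$, a He initialization $B$ has the following property with probability $1-o(1)$. Write $\beta=\beta(B)$. For all $\theta\in[25/\sqrt h,\pi]$, all $0\le\gamma\le h^{-C}\beta^d$ and all $m\ge1$,*
$$\mathrm{Gap}(\theta,\gamma,m)\asymp\min\Big\{1,\sqrt{V/m}\Big\},\qquad V=dh^2\min\Big\{\log\frac{\beta^d}{\gamma},\ d\log h\Big\},$$
*with absolute implied constants. The lower bound uses only nets with $\|A-B\|\le24\|B\|/\sqrt h$.*

## Some points to note about Theorems (1) and (2)

1. The rate does not involve $\theta$. For large $h$, the narrowest and the widest cones in the grid $0.01,0.02,\dots,3.14$ of Mukherjee et al. have the same rate. Restricting the growth of the norm does not help, since our nets have $\|A\|/\|B\|=1+O(h^{-1/2})$.
2. The margin range includes $\gamma=1$, because $\beta^d\ge2.7^{d-1}$. At this margin the rate is $\min\{1,dh/\sqrt m\}$.
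3. The lower bound uses uniformly random labels, on which every predictor has risk at least $1/2$. So it also holds when $L_0(A)$ is replaced by the risk of any posterior attached to $A$.
4. Agreement within a cluster does not exclude these nets. Apply Theorem (1) to any finite cluster of initializations, with a common envelope. The resulting nets have identical outputs on $S$. Thus $S$ is $(\varepsilon,\gamma)$-nice in the sense of Mukherjee et al. for every $\gamma>0$ and all small $\varepsilon$.
5. The results are asymptotic in the width and assert the existence of weights. They make no claim about the weights that SGD selects, about constant depth, or about larger normalized margins.

## The critical angle

Slightly below the angle $h^{-1/2}$, the cone cannot beat guessing even on the training set.

**Theorem (3).** *Let $B$ be a He initialization with $d\ge2$ and $d\log h\le h^{1/40}$. Independently of $B$, draw $m$ uniform unit vectors with independent uniform labels, where $h^2\le m\le h^5$. With probability $1-o(1)$, every $A$ with*
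$$\angle(A,B)\le (d\log h)^{-33}\,h^{-1/2}$$
*has $\hat L_0(A)\ge\frac12-o(1)$.*

Such samples are 1-separated with probability $1-o(1)$. Suppose that $C\log h\le d\le h^{o(1)}$. Theorems (1) and (3) then show that, with high probability, the angle from $B$ to the set of interpolating nets is $h^{-1/2+o(1)}$ *throughout the range* $h^2\le m\le d^2h^2\log h/C$.

## Comparison with Long and Sedghi 2020 and other earlier work

The upper bound in Theorem (2) is standard. It combines a covering of weight space, as in Long and Sedghi 2020, with the theorem of Bartlett et al. 2019 that depth-$d$ ReLU nets with $N$ weights have VC dimension $O(Nd\log N)$. The lower bound is the new part. It shows that the order $dh/\sqrt m$, which Long and Sedghi's bound gives at unit margin, is attained within constant Frobenius distance per layer of a He initialization.

Daniely and Granot 2019 use distance from initialization to go below the parameter count, for smooth activations and constant depth. Daniely and Granot 2024 and Magen and Shamir 2023 obtain size-dependent lower bounds through specially designed Lipschitz maps. Theorem (1) uses the ordinary ReLU and holds around every centre.

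The memorizing nets of Vardi et al. 2022 and Yang and Yang 2026 have freely chosen weights. The latter fit order $d^2h^2$ polynomially separated points, for suitable widths and depths. In our depth range, Theorem (1) fits order $d^2h^2\log h$ points while staying next to prescribed weights.

Several tools are borrowed:

- Digit extraction goes back to Bartlett et al. 1998, and projection to a line is used by Vardi et al. 2022.
- The cascade of hash tables follows Müller et al. 2014.
- Song et al. 2017 hide data in the low digits of weights for an outside reader. Here the net reads those digits itself.
- Lemma (5) is a version of the perturbation estimates of Allen-Zhu et al. 2019. We combine it with the isoperimetric union bound of Bubeck and Sellke 2021.

## Proof of Theorem (1): a net that reads its own weights

By homogeneity we take all $g_\ell=1$. In this section, constants in $O(\cdot)$ depend only on $a$, and statements about activations concern the training inputs. Note that $m\le h^5$. Put
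$$H=\lfloor h/2\rfloor,\qquad b=\lfloor\sqrt h\rfloor,\qquad k=\lfloor\log_3(b-1)\rfloor .$$

**The form of the layers.** Call the first 20 neurons of each hidden layer *registers*. Call the others *cells*, and number them from 0. Let $\bar B_\ell$ be the cell-to-cell block of $B_\ell$. For $1<\ell<d$ we build layers
$$\tilde A_\ell=\begin{pmatrix}I_\ell&0\\0&\bar B_\ell\end{pmatrix}+E_\ell ,$$
where $I_\ell$ is a diagonal 0/1 matrix, used to copy registers, and the entries of $E_\ell$ have absolute value at most $h^{-2}$. Entries of $E_\ell$ that we do not mention are zero.

At the end we set $A=\tilde A/(1+1/h)$. Since $\|E_\ell\|_F\le1/h$, we get $\|A_\ell\|_2\le1$ and $\|A_\ell-\tilde A_\ell\|_F\le h^{-1/2}$. The rows and columns of $B_\ell$ have norm at most 1, so
$$\|A_\ell-B_\ell\|_F\le\sqrt{40}+\sqrt{20}+h^{-1}+h^{-1/2}\le11 .$$

Apart from the changes made in (2) below, every entry of $E_\ell$ will be a positive integer power of a number $\kappa$, times a coefficient bounded by $h^{O(1)}$ independently of $\kappa$ and $B$. We take $\kappa$ to be a sufficiently small fixed inverse power of $h$. This makes the entries at most $h^{-2}$ and justifies each use of $\kappa h^{O(1)}\le1$.

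**Clean states.** Three registers are *permanent* and are copied from layer to layer. The first holds a positive number $c=c(x)$. The other 17 are *working* registers.

A layer is *clean at scale* $\lambda$, where $0<\lambda\le\kappa c$, if all cells are zero and the working registers hold $\lambda w$. Here $w_0=1$ and $w\in[0,h^{O(1)}]^{17}$. We call $w$ the *contents* of the registers.

To *silence* a layer, give each of its cells the weight $-\kappa$ from the register $c$. If the preceding cells have activation vector $z$ with $\|z\|\le\kappa c$, then all cells become zero, because $\|\bar B_\ell\|_2\le1$.

Each operation below starts and ends in a clean state. The change of scale never depends on $x$ or $B$.

**Lemma (1).** *Each of the following can be written into a working register using $O(1)$ layers, with the scale multiplied by $\kappa^{O(1)}$.*

*(a) A non-negative quantity $\Lambda(w)+\sum_{i<H}\xi_i\phi(\Lambda_i(w))$, where $\Lambda,\Lambda_i$ are linear and all coefficients are at most $h^{O(1)}$ in absolute value. This includes any function $\{0,\dots,H-1\}\to[0,h^{O(1)}]$ of one register.*

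*(b) The integer and fractional parts of a register whose fractional part is at most $1-h^{-O(1)}$. This includes the quotient and remainder of an integer register by a fixed positive integer of size $h^{O(1)}$.*

*Proof.* (a) The first layer copies the registers and gives cell $i$ the input $\kappa\Lambda_i(\lambda w)$. Its cells $z$ satisfy $\|z\|\le\kappa\lambda h^{O(1)}\le\kappa c$. The second layer is silenced. It gives the target register the input $\kappa^2\Lambda(\lambda w)+\kappa\sum_i\xi_iz_i$ and multiplies the other working registers by $\kappa^2$. A function on $\{0,\dots,H-1\}$ has the stated form by linear interpolation.

(b) Let the register hold $v<b^J$, with $J=O(1)$ and fractional part at most $1-\tau$. Put $\tau'=\tau b^{-J}$ and
$$\Phi(z)=\frac1{\tau'}\sum_{j=1}^{b-1}\big[\phi(z-j+\tau')-\phi(z-j)\big].$$
Then $\Phi(z)=\lfloor z\rfloor$ whenever $0\le z<b$ and the fractional part of $z$ is at most $1-\tau'$. On a copy of $v$, use (a) to perform $v\leftarrow v-b^i\Phi(b^{-i}v)$ for $i=J-1,\dots,0$. Each step reduces $v$ modulo $b^i$, so the fractional part remains. For division of an integer $v$ by $K$, apply this to $v/K$. ∎

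The next lemma is the central step. It uses a whole weight matrix as memory while barely changing it.

**Lemma (2).** *Let $1\le R\le H$, and let numbers $\omega_{rij}\in[0,1-1/b]$ be given for $0\le r<R$ and $0\le i,j<H$. From registers containing $r,i,j$ one can obtain $\omega_{rij}$ using $3R+O(1)$ layers, with the scale multiplied by $\kappa^{O(1)}$.*

*Proof.* Compute $r^2,i^2,j^2$ and set a register $w_*$ to zero. For any constant $j'$, the quantity $(j-j')^2$ is now linear in the contents, and likewise for $r$ and $i$. For each $r'=0,\dots,R-1$ use three layers, all of which copy the registers.

*First layer.* Cell $j'$ receives
$$\kappa\lambda\big[1-(r-r')^2-(j-j')^2\big].$$
If $r=r'$, cell $j$ has value $\kappa\lambda$ and the others vanish. If $r\ne r'$, all cells vanish.

*Second layer.* If this is layer $\ell$, replace $\bar B_\ell$ by the matrix $M$ with
$$M_{i'j'}=h^{-2}\big(\lfloor h^2(\bar B_\ell)_{i'j'}\rfloor+\omega_{r'i'j'}\big)\qquad(i',j'<H), \tag{2}$$
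and with the other entries unchanged. Each entry moves by at most $h^{-2}$ and has absolute value at most 2. In addition, cell $i'$ receives from the registers
$$\kappa\lambda\big[2-4(r-r')^2-4(i-i')^2\big].$$
If $r=r'$, cell $i$ has value $\kappa\lambda(2+M_{ij})$ and the others vanish. If $r\neq r'$, all cells vanish.

*Third layer.* Add $\kappa$ times the sum of the preceding cells to register $w_*$, and silence the layer. Silencing works because $4\kappa\lambda\le\kappa c$.

After all $R$ blocks, this register holds $\kappa^2\lambda(2+M_{ij})$, with $M$ taken from block $r$. One more layer copies it and multiplies the other working registers by $\kappa^2$. The state is then clean, with $w_*=2+M_{ij}$. By (2), the fractional part of $h^2w_*$ is exactly $\omega_{rij}$, whatever $B$ is. Lemma (1) extracts it. ∎

**Lemma (3).** *Let $1\le R,Q\le H$ and $K=RH^2Qk$. Any table $T:\{0,\dots,K-1\}\to\{0,1,2\}$ can be evaluated on a register using $O(R+Q)$ layers, with the scale multiplied by $\kappa^{O(Q)}$.*

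*Proof.* By division with remainder, write the argument as $(r,i,j,\sigma,\pi)$, where $r<R$, $i,j<H$, $\sigma<Q$ and $\pi<k$. The $k$ table entries with a given $(r,i,j,\sigma)$ are the ternary digits of an integer in $[0,b-2]$. Let $\omega_{rij}\in[0,1)$ have these $Q$ integers as its base-$b$ digits. This number and all its shifted tails are at most $(b-2)/(b-1)\le1-1/b$.

Load $\omega=\omega_{rij}$ by Lemma (2), compute $\sigma^2$, and set $o=0$. For $\sigma'=0,\dots,Q-1$ perform
$$v\leftarrow\lfloor b\omega\rfloor,\qquad \omega\leftarrow b\omega-v,\qquad o\leftarrow o+\phi\big(v-b(\sigma-\sigma')^2\big).$$
At the end, $o$ is digit number $\sigma$. The required entry is a function of the integer $ko+\pi<H$, so Lemma (1a) finishes the evaluation.

We used the constant, the argument, five indices, four squares, the three registers $\omega,v,o$ and at most two scratch registers. These fit in the 17 available. ∎

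We now reduce an arbitrary separated dataset to table lookups.

**Lemma (4).** *There are vectors $u,v$ of norm at most $\sqrt{10m}$ such that $|\langle u,x_i\rangle|+|\langle v,x_i\rangle|\ge h^{-O(1)}$ for all $i$, and such that the numbers*
$$t_i=\frac{|\langle u,x_i\rangle|}{|\langle u,x_i\rangle|+|\langle v,x_i\rangle|}$$
*have the following property. Let integers $16m2^{-\nu}\le K_\nu\le h^5$ be given for $0\le\nu\le\log_2m$. Then there are maps $\chi_\nu(t)=\lfloor\alpha_\nu t+\alpha'_\nu\rfloor\bmod K_\nu$ and tables $T_\nu$ with values in $\{0,1,2\}$ for which*
$$F(t)=\sum_\nu3^{-\nu}\big(T_\nu(\chi_\nu(t))-1\big)\qquad\text{satisfies}\qquad y_iF(t_i)\ge\frac1{2m^2}\quad\text{for all }i.$$
*Here $0\le\alpha_\nu,\alpha_\nu'\le h^{O(1)}$, and each $\alpha_\nu t_i+\alpha'_\nu$ has fractional part at most $1-\frac1{4m}$.*

*Proof.* Put $\rho=h^{-a}$, so that $\|x_i\|\ge\rho$. Take $u,v$ independent and standard Gaussian in the span of the inputs, and write $u_i,v_i$ for their inner products with $x_i$. With probability at least $0.7$, both norms are at most $\sqrt{10m}$ and all $|v_i|\ge\rho/(10m)$.

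Given such a $v$, for $i\ne j$ the Gaussian $u_iv_j\pm u_jv_i$ has standard deviation $\|v_jx_i\pm v_ix_j\|\ge\rho^2/(10m)$. Outside a further event of probability $0.1$, all these Gaussians exceed $\rho^2/(100m^3)$ in absolute value. Since
$$t_i-t_j=\frac{|u_iv_j|-|u_jv_i|}{(|u_i|+|v_i|)(|u_j|+|v_j|)},$$
we can fix $u,v$ so that the $t_i$ are $\zeta$-separated, with $\zeta=h^{-O(1)}$.

Let $U_0$ be the set of all indices. Given $U_\nu$ of size at most $m2^{-\nu}$, draw $\alpha_\nu$ uniformly from $[0,K_\nu/\zeta]$ and $\alpha'_\nu$ uniformly from $[0,1]$. A collision $\chi_\nu(t_i)=\chi_\nu(t_j)$ forces $\alpha_\nu|t_i-t_j|$ to lie within 1 of $K_\nu\mathbb Z$. This variable is uniform on $[0,X]$ for some $X\ge K_\nu$, so the collision has probability at most $4/K_\nu$.

Let $U_{\nu+1}$ consist of the members of $U_\nu$ that collide with another member. Its expected size is at most $|U_\nu|/4$, so it exceeds $|U_\nu|/2$ with probability at most $1/2$. The condition on fractional parts fails with probability at most $1/4$. Fix a choice that avoids both events. After the last level no index remains.

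Set $T_\nu(\chi_\nu(t_i))=1+y_i$ for $i\in U_\nu\setminus U_{\nu+1}$, and set all other entries to 1. For such an $i$, the earlier levels contribute zero to $F(t_i)$, since $i$ collided there. Level $\nu$ contributes $3^{-\nu}y_i$, and the later levels contribute at most $3^{-\nu}/2$ in absolute value. Finally $3^{-\nu}\ge m^{-2}$. ∎

**Assembling the net.** For a small constant $\epsilon>0$ put
$$R_\nu=\lceil\epsilon d\,2^{-\nu/2}\rceil,\qquad Q_\nu=\lceil\epsilon q\,2^{-\nu/2}\rceil,\qquad K_\nu=R_\nu H^2Q_\nu k .$$
If $C$ is large in terms of $\epsilon$, then $K_\nu\ge16m2^{-\nu}$ and Lemma (4) applies.

The first layer $\tilde A_1$ keeps the cell rows of $B_1$. Four of its register rows are $\pm\kappa u,\pm\kappa v$, and the others are zero. The second layer loads the permanent registers with
$$c=\kappa^2\big(|\langle u,x\rangle|+|\langle v,x\rangle|\big),\qquad ct=\kappa^2|\langle u,x\rangle|,\qquad 0.$$
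The third of these is an accumulator.

At first the cells are disconnected from the registers. Their activation vector starts with norm at most 1. By the second envelope condition it shrinks by a factor of at least $4/5$ in each layer. Since $c\ge h^{-O(1)}$, its norm falls below $\kappa c$ after $O(\log h)$ layers. We then silence it.

For each $\nu$ in turn, load two working registers with $\kappa c$ and $\kappa ct$, and zero the rest. This is a clean state with contents $(1,t,0,\dots,0)$. Lemmas (1) and (3) compute $T_\nu(\chi_\nu(t))$ at a scale $\kappa^{p_\nu}c$, with $p_\nu=O(q)$. Add that register to the accumulator with weight $3^{-\nu}\kappa^{p-p_\nu}$, where $p=1+\max_\nu p_\nu$.

The number of layers used is
$$O\Big(\log h+\sum_\nu(R_\nu+Q_\nu)\Big)=O(\log h+\epsilon d).$$
This is less than $d$ when $\epsilon$ is small and $C$ is large. Any remaining hidden layers copy the registers. The last layer combines the accumulator and $c$, with weights $O(\kappa)$, to output $\kappa^{p+1}c\,(F(t),-F(t))$.

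The first and last layers of $\tilde A$ have spectral norm at most $1+1/h$. They lie within Frobenius distance $\sqrt{20}+1$ and $\sqrt2+1$ of $B_1$ and $B_d$. So all layers of $A$ obey the norm bounds in (1). Since $d\le h$,
$$y_is_A(x_i)=2(1+1/h)^{-d}\kappa^{p+1}c(x_i)\,y_iF(t_i)\ge h^{-O(q)} .$$
These outputs do not involve $B$. ∎

## Proofs of the Corollary and of Theorem (2)

*Proof of the Corollary.* Draw independent samples $S,S'$. If their union is $a$-separated, apply Theorem (1) to it with the labels of $S'$ reversed. Call the result $A$, and obtain $A'$ by negating its last layer.

Then $A$ satisfies (1) on $S$. Also $A'$ satisfies (1) on $S'$, because $\|A'_d-B_d\|_F\le2\sqrt2g_d$. Since $L_0(A)+L_0(A')\ge1$, at least one of the two samples admits a net as claimed. If a single sample fails with probability $p$, independence gives $p^2\le\delta^2$. ∎

**Properties of a He initialization.** For $d\le h$, the following hold with probability $1-o(1)$:
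$$\begin{gathered}2.7\le\|B_\ell\|_2\le2.9\quad\text{and}\quad\|\phi(B_\ell z)\|\le2.1\|z\|\qquad(\ell<d,\ z\ge0),\\ 1\le\|B_d\|_2\le2,\qquad 1.9(d-1)h\le\|B\|^2\le4dh .\end{gathered} \tag{3}$$
The norm estimates are standard (Vershynin 2018), since the square layers have spectral norm concentrated near $2\sqrt2$.

For the estimate involving $\phi$, let $\mathcal T$ be the set of non-negative unit vectors, and let $G$ and $\xi$ be a standard Gaussian matrix and vector. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{u,z\in \mathcal T}u^\top Gz\le2\,\mathbb E\sup_{u\in \mathcal T}\langle \xi,u\rangle\le2\,\mathbb E\|\phi(\xi)\|\le\sqrt{2h}.$$
Multiply by $\sqrt{2/h}$, use $\|\phi(w)\|=\max\{0,\sup_{u\in\mathcal T}\langle u,w\rangle\}$, and apply Gaussian concentration.

Because $2.1\le\frac45\cdot2.7$, the numbers $\|B_\ell\|_2$ form an envelope. For $d\ge15$, every net satisfying (1) therefore has
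$$\|A-B\|\le11\cdot2.9\sqrt d\le24\|B\|/\sqrt h ,$$
and so lies in $\mathcal K_{25/\sqrt h}$.

*Proof of the lower bound in Theorem (2).* Let $C_1$ be the constant of Theorem (1) for $a=1$, and take $C\ge C_1$. Put
$$q=\min\Big\{d,\Big\lfloor\frac{\log(\beta^d/\gamma)}{C_1\log h}\Big\rfloor\Big\}\ge1,\qquad V'=\Big\lfloor\frac{qdh^2\log h}{C_1}\Big\rfloor\asymp V .$$
Fix a 1-separated set of $V'\le h^5$ unit vectors; a random set will do. Let $\mathcal D$ be uniform on this set, with independent uniform labels.

Let $Z_j$ be the sum of the labels observed at the $j$-th point. Theorem (1) gives a net in $\mathcal K_{25/\sqrt h}$ that assigns each point its majority label with margin greater than $\gamma$. Its gap is at least $\frac1{2m}\sum_j|Z_j|$.

With $\mu=m/V'$ we have $\mathbb EZ_j^2=\mu$ and $\mathbb EZ_j^4\le\mu+3\mu^2$. Hölder's inequality yields $\mathbb E|Z_j|\ge\mu/\sqrt{1+3\mu}$. Hence
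$$\mathrm{Gap}\ge\frac1{2\sqrt{1+3\mu}}\ge\frac14\min\{1,\sqrt{V'/m}\}.\qquad∎$$

*Proof of the upper bound in Theorem (2).* There are $N\le dh^2$ weights. The VC bound quoted earlier gives $\mathrm{Gap}=O(\sqrt{d^2h^2\log h/m})$.

For $\gamma>0$, put $\eta=\gamma/(3d\beta^d)$. The unit ball of the norm $\max_\ell\|A_\ell\|_2/\|B_\ell\|_2$ has an $\eta$-cover by at most $(3/\eta)^N$ of its points. Changing one layer at a time shows that $A$ and its nearest cover point $A'$ satisfy $|s_A-s_{A'}|\le\sqrt2\,d\eta\beta^d\le\gamma/2$. Thus
$$L_0(A)-\hat L_\gamma(A)\le L_{\gamma/2}(A')-\hat L_{\gamma/2}(A').$$
Hoeffding's inequality over the cover gives $\mathrm{Gap}=O(\sqrt{N\log(3/\eta)/m})$. In the stated range, $\log(3/\eta)=O(\log(\beta^d/\gamma))$. ∎

## Proof of Theorem (3): stability below the critical angle

Put $P=d\log h\le h^{1/40}$. In this section $c$ denotes small absolute constants. We compute input gradients with the convention $\phi'(0)=0$, which gives the true gradient almost everywhere. Let
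$$\mathcal W=\{A:\ \|A_\ell-B_\ell\|_2\le P^{-32}\ \ \forall\ell\}.$$

**Lemma (5).** *Fix $x\neq0$. With probability at least $1-e^{-2\sqrt h}$ over $B$, every $A\in\mathcal W$ satisfies $\|\nabla s_A(x)-\nabla s_B(x)\|\le P^{-3}$.*

*Proof.* Take $\|x\|=1$. Under $B$, let $z_\ell$ be the pre-activations, $x_\ell=\phi(z_\ell)$ the activations, with $x_0=x$, and $D_\ell=\mathrm{diag}(\mathbf 1[z_\ell>0])$ the gates. For $0\le i<j\le d$ put
$$J_{j,i}=B_jD_{j-1}\cdots D_{i+1}B_{i+1},\qquad r=\lfloor h/P^{16}\rfloor .$$

*Random estimates.* Condition on the earlier layers. By the sign symmetry of each row, $D_\ell B_\ell$ multiplies the squared norm of a given vector by a copy of $\xi=\frac2h\sum_{i\le h}\epsilon_iG_i^2$. Here the $\epsilon_i$ are fair bits and the $G_i$ are standard Gaussians, all independent. (If $x_{\ell-1}=0$ the factor is zero, which only helps the upper bounds.)

Since $\prod\xi_\ell\le\exp\sum(\xi_\ell-1)$, Bernstein's inequality shows that a product of at most $d$ copies exceeds 4 with probability at most $e^{-ch/d}$. It also shows that $\xi\ge1-\frac1{2d}$ except with probability $e^{-ch/d^2}$. So we may assume $\frac12\le\|x_\ell\|^2\le4$ for all $\ell<d$. By Chernoff's bound we may also assume that each $z_\ell$ has at most $r/2$ coordinates of absolute value below $P^{-17}h^{-1/2}$.

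For fixed unit vectors $u,v$, outside an event of probability $e^{-ch/d}$, the variable $u^\top J_{j,i}v$ is conditionally Gaussian with variance at most $8/h$. The $r'$-sparse unit vectors have a $\frac14$-cover, support by support, of size at most $(9h)^{r'}$. A union bound for $r'=r$ and $r'=\lfloor h/P^2\rfloor$ shows that every submatrix of every $J_{j,i}$ with at most $r'$ rows and columns has norm $O(\sqrt{r'\log h/h})$. Splitting into blocks of the larger size, we obtain
$$\|J_{j,i}\|_2\le P^2,\qquad\text{and submatrices of size at most }r\times r\text{ have norm at most }P^{-7}. \tag{4}$$
Since $r\ge\lfloor h^{3/5}\rfloor$, the total failure probability is at most $e^{-2\sqrt h}$.

*Changing gates and weights.* Let $D'_\ell=D_\ell+\Gamma_\ell$ be diagonal with entries in $[0,1]$, where each $\Gamma_\ell$ has at most $r$ non-zero entries. Define $J'$ as $J$, using these gates. Then $J'_{j,i}-J_{j,i}$ is the sum of the products
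$$J_{j,\ell_t}\Gamma_{\ell_t}J_{\ell_t,\ell_{t-1}}\cdots\Gamma_{\ell_1}J_{\ell_1,i},\qquad i<\ell_1<\dots<\ell_t<j,\quad t\ge1 .$$
By (4), each has norm at most $P^4P^{-7(t-1)}$. When $j=d$ the leftmost factor has only two rows, and the bound improves to $P^2P^{-7t}$. There are at most $d^t$ products for each $t$, so
$$\|J'_{j,i}\|_2\le P^5,\qquad\|J'_{d,0}-J_{d,0}\|_2\le P^{-4}.$$
Now replace $B$ by $A\in\mathcal W$ in $J'$ and call the result $J''$. Expanding in the differences $A_\ell-B_\ell$ gives
$$\|J''_{j,i}-J'_{j,i}\|_2\le P^5\sum_{t\ge1}(dP^{-27})^t\le P^{-21}.$$

*Few gates change.* Let $z'_\ell$ be the pre-activations under $A$. Suppose that at most $r$ gates change in each layer before $\ell$. For those layers we can write $\phi(z'_j)-\phi(z_j)=D'_j(z'_j-z_j)$, with $D'_j$ as above. Iterating
$$z'_\ell-z_\ell=A_\ell D'_{\ell-1}(z'_{\ell-1}-z_{\ell-1})+(A_\ell-B_\ell)x_{\ell-1},$$
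where the first term is absent for $\ell=1$, gives $\|z'_\ell-z_\ell\|\le4dP^5P^{-32}\le P^{-26}$. Hence at most $r/2+hP^{-18}\le r$ gates change in layer $\ell$.

By induction this holds in every layer, so we may take the $D'_\ell$ to be the gates of $A$. The gradients then differ by at most $\sqrt2\,(P^{-4}+P^{-21})\le P^{-3}$. ∎

*Proof of Theorem (3).* Assume (3). Predictions are unchanged when $x$ or $A$ is multiplied by a positive number. So we take the inputs to be standard Gaussian, and we scale each $A$ in the cone so that
$$\|A-B\|=\|B\|\sin\angle(A,B)\le P^{-32}.$$
It therefore suffices to treat $A\in\mathcal W$.

*Each score is nearly a shift of $s_B$.* By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ over $B$, the conclusion of Lemma (5) fails on a set of inputs of measure at most $e^{-\sqrt h}$. On that set the gradients differ by at most $3^{d+1}$.

Put $\psi_A=s_A-s_B-\mathbb E_x(s_A-s_B)$ and $p=P^3$. Then $\|\nabla\psi_A\|_{L^p}\le2P^{-3}$. The Gaussian inequality of Pisier 1986 gives $\|\psi\|_{L^p}\le\frac\pi2\sqrt p\,\|\nabla\psi\|_{L^p}$ for centred Lipschitz $\psi$. By Markov's inequality,
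$$\mathbb P_x\big(|\psi_A|>10P^{-3/2}\big)\le e^{-P^3}.$$
For a fixed $A$, the probability that this event occurs at more than $m/\sqrt P$ sample points is at most $2^me^{-mP^{5/2}}$.

The set $\mathcal W$ has an $h^{-d}$-cover, in the norm $\max_\ell\|\cdot\|_2$, of size at most $e^{2h^2P^2}$. Moving to the nearest cover point changes $\psi_A(x)$ by at most $P^{-3/2}$ when $\|x\|\le2\sqrt h$. All sample points satisfy this norm bound with probability $1-o(1)$.

Put $\delta=11P^{-3/2}$. Since $m\ge h^2$, a union bound shows that, with probability $1-o(1)$, each $A\in\mathcal W$ has a number $t_A$ such that
$$|s_A(x)-s_B(x)-t_A|\le\delta\quad\text{at all but }m/\sqrt P\text{ sample points}. \tag{5}$$

*The score $s_B$ is spread out.* Take two independent inputs $x,x'$. Let $\vartheta_\ell$ be the angle between their activations in layer $\ell$ of $B$. The arc-cosine formula (Cho and Saul 2009) and Bernstein's inequality give, with probability $1-o(1)$ and for all hidden layers,
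$$\Big|\cos\vartheta_{\ell+1}-\cos\vartheta_\ell-\frac{\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell}{\pi}\Big|\le h^{-1/3}.$$
Write $e_\ell=1-\cos\vartheta_\ell$. Since $\vartheta_0=\pi/2+o(1)$, we have $e_1\ge1/4$. For $\ell\ge1$ we have $\vartheta_\ell\le\pi/2$, and hence $\vartheta_\ell\le\frac\pi2\sqrt{e_\ell}$. Together with $\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$, this gives
$$e_{\ell+1}\ge e_\ell-\tfrac12e_\ell^{3/2}-h^{-1/3}.$$
The right side is increasing on $[0,1]$, so induction gives $e_\ell\ge(\ell+1)^{-2}$.

By the norm estimate in Lemma (5), both final activation vectors have squared norm at least $h/4$ with probability $1-o(1)$. Their squared distance is then at least $h/(2d^2)$. Over the last layer, $s_B(x)-s_B(x')$ is therefore Gaussian with variance at least $2/d^2$. Since $\delta d\to0$,
$$\mathbb E_B\Big[\sup_t\mathbb P_x\big(|s_B(x)+t|\le\delta\big)^2\Big]\le\mathbb P\big(|s_B(x)-s_B(x')|\le2\delta\big)=o(1).$$

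*Conclusion.* With probability $1-o(1)$ over $B$, the events $\{y(s_B(x)+t)<-\delta\}$ have probability $\frac12-o(1)$, uniformly in $t$. They form a class of bounded VC dimension, so their sample frequencies are also uniformly $\frac12-o(1)$ with high probability. Take $t=t_A$. By (5), the net $A$ misclassifies all but $o(m)$ of the sample points in this event. ∎

## References

Allen-Zhu, Z., Y. Li and Z. Song (2019). "A convergence theory for deep learning via over-parameterization". In: *ICML*.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks". In: *JMLR* 20.

Bartlett, P. L., V. Maiorov and R. Meir (1998). "Almost linear VC-dimension bounds for piecewise polynomial networks". In: *Neural Computation* 10.

Bubeck, S. and M. Sellke (2021). "A universal law of robustness via isoperimetry". In: *NeurIPS*.

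Cho, Y. and L. K. Saul (2009). "Kernel methods for deep learning". In: *NeurIPS*.

Daniely, A. and E. Granot (2019). "Generalization bounds for neural networks via approximate description length". In: *arXiv:1910.05697*.

Daniely, A. and E. Granot (2024). "On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation". In: *ALT*.

He, K., X. Zhang, S. Ren and J. Sun (2015). "Delving deep into rectifiers". In: *ICCV*.

Long, P. M. and H. Sedghi (2020). "Generalization bounds for deep convolutional neural networks". In: *ICLR*.

Magen, R. and O. Shamir (2023). "Initialization-dependent sample complexity of linear predictors and neural networks". In: *arXiv:2305.16475*.

Mukherjee, A., P. Rastogi, D. Roy and J. Yang. "Improving PAC-Bayes bounds for neural nets".

Müller, I., P. Sanders, R. Schulze and W. Zhou (2014). "Retrieval and perfect hashing using fingerprinting". In: *SEA*.

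Neyshabur, B. et al. (2017). "A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks". In: *arXiv:1707.09564*.

Pisier, G. (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Lecture Notes in Mathematics* 1206.

Song, C., T. Ristenpart and V. Shmatikov (2017). "Machine learning models that remember too much". In: *ACM CCS*.

Vardi, G., G. Yehudai and O. Shamir (2022). "On the optimal memorization power of ReLU neural networks". In: *ICLR*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, X. and Y. Yang (2026). "Memorization capacity of deep ReLU neural networks characterized by width and depth". In: *arXiv:2603.09589*.
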